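\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\PG}{\mathbf P^{\mathrm{Gin}}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\rr}{\mathsf r}
\newcommand{\hh}{\mathfrak h}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
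\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}

\title[Right tails of extremal eigenvalues]{Right tails of the extremal eigenvalues of i.i.d.\ matrices: Ginibre universality until one big jump}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Moderate deviation, extremal statistics, universality, big jump principle}
\subjclass[2020]{60B20, 60F10, 60G70}

\begin{abstract}
We determine how far the right tail of the spectral radius of a real ($\beta=1$) or complex ($\beta=2$) i.i.d.\ matrix agrees, up to a factor $1+o(1)$, with that of the Ginibre ensemble. For entries with a Weibull tail $\exp(-(a+o(1))s^\alpha)$, $0<\alpha<2$, the agreement ends at distance $(1+o(1))\sqrt{a/\beta}\,n^{(\alpha-2)/4}$ from the unit circle, where a single diagonal entry takes over. For regularly varying tails of large index, lognormal tails and regular Weibull tails of small exponent, we prove a formula of Nagaev type: at all bounded thresholds $t\ge1$, the tail probability is asymptotic to the Ginibre one plus the probability that a diagonal entry exceeds $t$ in modulus. The same results hold for the rightmost eigenvalue if the real part of an entry has a comparable right tail. For real entries with enough moments, we also locate the universal crossover from complex to real outliers. The entries need not have a density.
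\end{abstract}
\maketitle

\section{Introduction and main results}

Let $X=(n^{-1/2}x_{ij})_{i,j=1}^n$, where the $x_{ij}$ are independent copies of a random variable $\chi$ with values in $\F=\R$ ($\beta=1$) or $\F=\C$ ($\beta=2$). We always assume that $\E\chi=0$, $\E|\chi|^2=1$, and that $\E\chi^2=0$ if $\beta=2$. Gaussian $\chi$ gives the Ginibre ensemble, whose law we denote by $\PG$. Let $\sigma_1,\dots,\sigma_n$ be the eigenvalues of $X$. To treat the spectral radius and the rightmost eigenvalue together, let $\rr(z)$ stand for either $|z|$ or $\Re z$, and put
\[
\rho_n=\max_i\rr(\sigma_i),\qquad \Omega_t=\{z\in\C:\rr(z)>t\},\qquad I(t)=\tfrac12(t^2-1)-\log t .
\]

It is known that $\rho_n\to1$ in probability \cite{BCG}. For Ginibre matrices, $\rho_n-1$ is of order $\sqrt{\log n/n}$ and has Gumbel fluctuations \cite{Ri,RS,CESX}. Cipolloni, Erd\H os and Xu \cite{CEX} extended this to complex entries with finite moments. Xu and Zeng \cite{XZ} studied the right tail. For Ginibre matrices they obtained the large deviation rate $\beta I(t)$ and the moderate deviation rate $\beta(t-1)^2$, and showed that real eigenvalues dominate when $\beta=1$; see \cite{BLO} for elliptic ensembles. For general entries they proved upper bounds, with logarithmic losses, in the range where the probability is polynomially small. At the other end, for fixed $t>1$ and sub-Gaussian entries, Han \cite{Han} proved that $\P(\rho_n>t)\ge e^{-\beta nI(t)+o(n)}$, with a matching upper bound under Gaussian domination conditions. He also noted that one large diagonal entry can beat the Gaussian rate.

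These results leave open where universality ends and what replaces it. For sums of independent variables the answer is classical: the normal tail is valid until one big summand becomes cheaper \cite{Na}. Large entries also govern the large deviations of Wigner matrices with Weibull tails \cite{BC,Aug}. In this paper we answer the question for $\rho_n$.

\smallskip

Given $\epsilon>0$, let $B=(n^{-1/2}x_{ij}\one_{|x_{ij}|>n^\epsilon})$ be the matrix of large entries. The event
\[
\cS_t=\big\{\|B\|\le n^\epsilon,\ \ \|(z-B)^{-1}\|\le n^\epsilon\text{ for all }z\in\Omega_t\big\}
\]
says that the large entries alone do not come close to producing an eigenvalue in $\Omega_t$. We also set
\begin{equation}\label{means}
\begin{aligned}
\lambda_n(t)&=\frac\beta2\,\frac{e^{-2nI(t)}}{\sqrt{2\pi n}\,(t^2-1)^2},&\nu_n(t)&=\frac{\one_{\beta=1}\,e^{-nI(t)}}{\sqrt{\pi n}\,(t^2-1)}&&\text{if }\rr(z)=|z|,\\
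\lambda_n(t)&=\frac\beta2\,\frac{e^{-2nI(t)}}{2\sqrt2\,\pi n\,(t^2-1)^{5/2}},&\nu_n(t)&=\frac{\one_{\beta=1}\,e^{-nI(t)}}{2\sqrt{\pi n}\,(t^2-1)}&&\text{if }\rr(z)=\Re z,
\end{aligned}
\end{equation}
and $\mathsf P_n(t)=1-e^{-\lambda_n(t)}+\nu_n(t)$. The terms $\lambda_n$ and $\nu_n$ account for non-real and real eigenvalues. Our first result needs no regularity of the tail of $\chi$.

\begin{theorem}[Separation of the large entries]\label{thm:main}
There is an absolute constant $C_0$ with the following property. If $0<\epsilon\le10^{-3}$ and $\E|\chi|^{C_0/\epsilon}<\infty$, then uniformly in $t\ge1$,
\begin{align}
\P(\{\rho_n>t\}\cap\cS_t)&=(1+o(1))\,\PG(\rho_n>t)+O\big(e^{-n^{1-150\epsilon}}\big),\label{main1}\\
\P(\{\rho_n>t\}\setminus\cS_t)&\ge(1-o(1))\,n\,\P\big(\rr(\chi)>(t+n^{-\epsilon})\sqrt n\big).\label{main2}
\end{align}
For $t\ge1+\frac1{10}\sqrt{\log n/n}$, one may replace $\PG(\rho_n>t)$ by $\mathsf P_n(t)$ in \eqref{main1}.
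\end{theorem}

If $\chi$ has all moments, then $\P(B\ne0)$ is smaller than every power of $n$. In that case \eqref{main1} turns the small deviation bounds of \cite{XZ} into asymptotic equalities, and it contains the Gumbel limits in both symmetry classes. Its main use is much further out in the tail.

\begin{theorem}[End of universality for Weibull tails]\label{thm:weibull}
Let $0<\alpha<2$ and $a>0$, and suppose that $\log\P(|\chi|>s)$ and $\log\P(\rr(\chi)>s)$ are both $-(a+o(1))s^\alpha$ as $s\to\infty$. Then, uniformly for $t$ in bounded subsets of $[1,\infty)$,
\begin{equation}\label{weibull}
\P(\rho_n>t)=(1+o(1))\,\PG(\rho_n>t)+\exp\big(-(a+o(1))\,t^\alpha n^{\alpha/2}\big).
\end{equation}
In particular, for $d_*=\sqrt{a/\beta}\,n^{(\alpha-2)/4}$ and fixed $\eta\in(0,1)$,
\[
\frac{\P(\rho_n>t)}{\PG(\rho_n>t)}\longrightarrow
\begin{cases}1,&1\le t\le1+(1-\eta)d_*,\\ \infty,&t\ge1+(1+\eta)d_*,\ t\text{ bounded}.\end{cases}
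\]
The first limit needs only the bound $\log\P(|\chi|>s)\le-(a+o(1))s^\alpha$.
\end{theorem}

For heavier tails both terms can be identified exactly.

\begin{theorem}[Nagaev formula]\label{thm:nagaev}
There is an absolute constant $p_0$ with the following property. Suppose that $\P(|\chi|>s)\sim e^{-\Theta(s)}$ and $\P(\rr(\chi)>s)\sim c_+e^{-\Theta(s)}$, where $c_+>0$, $\Theta\in C^1$, and
\begin{equation}\label{hazard}
p_0\le s\Theta'(s)\le10^{-3}\,\Theta(s)\qquad\text{for all large }s.
\end{equation}
Then, uniformly for $t$ in bounded subsets of $[1,\infty)$,
\begin{equation}\label{nagaev}
\P(\rho_n>t)=(1+o(1))\Big(\PG(\rho_n>t)+n\,\P\big(\rr(\chi)>t\sqrt n\big)\Big).
\end{equation}
\end{theorem}

Condition \eqref{hazard} covers regularly varying tails of index greater than $p_0$, lognormal tails, and tails asymptotic to $cs^be^{-as^\alpha}$ with $\alpha<10^{-3}$. The factor in \eqref{nagaev} is $n$ and not $n^2$, because a single off-diagonal entry is a nilpotent perturbation.

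Finally, we show that the `Saturn effect' discussed in \cite{RS,XZ}, the dominance of real outliers, sets in at a universal location.

\begin{theorem}[Saturn crossover]\label{thm:saturn}
Let $\beta=1$ and $\E|\chi|^{p_0}<\infty$. Fix $s\in\R$ and define $t>1$ by
\[
n(t-1)^2=s+\begin{cases}\frac12\log n-\frac12\log\log n-\log4,&\rr(z)=|z|,\\[2pt] \frac14\log n-\frac34\log\log n-\frac12\log(8\pi),&\rr(z)=\Re z.\end{cases}
\]
Conditionally on $\rho_n>t$, the spectrum in $\Omega_t$ is a single real eigenvalue with limiting probability $1/(1+e^{-s})$, and a single non-real conjugate pair with limiting probability $1/(1+e^{s})$.
\end{theorem}

\begin{remark}\label{rem}
The constants $p_0$ and $10^{-3}$ are far from optimal. For Weibull exponents $\alpha\ge10^{-3}$ we determine the jump term only on the logarithmic scale. For bounded or sub-Gaussian entries, Theorem~\ref{thm:weibull} gives the exact tail for $t\le1+n^{-c}$, for every $c>0$, but not for fixed $t>1$.
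\end{remark}

The proof uses neither Girko's formula nor local laws. We count invariant subspaces by a Kac--Rice formula, that is, by the partial Schur decomposition of \cite{EKS,Ed}. This decomposition was applied to Gaussian-divisible matrices in \cite{MO}; see also \cite{Fy}. Here we apply it to non-Gaussian entries, using that the rows remain independent when an invariant subspace is prescribed. The Jacobian is a product of characteristic polynomials. We evaluate its conditional mean by a Grassmann integral, as was done without conditioning in \cite{Af}. Our a priori bounds on invariant subspaces adapt ideas of Rudelson and Vershynin \cite{RV08,RV15}, and counting real eigenvalues with signs is in the spirit of \cite{TZ}.

\bigskip
\noindent{\it Conventions and notations:} We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ is bounded above and below. Constants $c,C>0$ may change between occurrences. They may depend on $\epsilon$, on the law of $\chi$, and on the fixed integers $m,M$ below, but the exponent in an expression $n^C$ depends only on $m$ and $M$. The norm $\|\cdot\|$ is the operator norm. All statements are for large $n$.

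\section{Proof of Theorem \ref{thm:main}}

\subsection{Reduction to bounded entries}
Put
\[
\ell=n^\epsilon,\qquad d=\tfrac1{20}\sqrt{\log n/n},\qquad\Lambda=e^{n/\ell}.
\]
We write $\cE$ for a quantity that is $O(\exp(-cn\ell^{-140}))$, and say that an event has \emph{overwhelming probability} if it fails with probability $\cE$. An $n$-dependent variable $\xi\in\F$ is \emph{admissible} if
\[
|\xi|\le\ell,\qquad\E|\xi|^5\le C,\qquad|\E\xi|+\big|\E|\xi|^2-1\big|+\one_{\beta=2}|\E\xi^2|\le n^{-10}.
\]
Let $Y=(n^{-1/2}\xi_{ij})$ be the corresponding i.i.d.\ matrix. We will deduce \eqref{main1} from the following proposition.

\begin{proposition}\label{prop:bounded}
Let $\xi$ be admissible. The following hold uniformly in $t\ge1+2d$.

{\rm(i)} The probability that $Y$ has an eigenvalue in $\Omega_t$ is $(1+o(1))\mathsf P_n(t)+\cE$. If $\beta=1$, $\lambda_n(t)\to0$ and $t\le1+n^{-1/3}$, then the spectrum in $\Omega_t$ is a single real eigenvalue with probability $\nu_n+o(\mathsf P_n)$, and a single non-real pair with probability $\lambda_n+o(\mathsf P_n)$.

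{\rm(ii)} Let $A\in\F^{n\times n}$ be deterministic with $k\ge1$ non-zero entries, $\|A\|\le\ell$, and $\|(z-A)^{-1}\|\le\ell$ on $\Omega_t$. The probability that $Y+A$ has an eigenvalue in $\Omega_t$ is at most $n^{C_1k}(\mathsf P_n(t)+\cE)$, where $C_1$ is an absolute constant.
\end{proposition}

\begin{proof}[Proof of \eqref{main1}]
Let $\xi$ be $\chi$ conditioned on $|\chi|\le\ell$, and let $\tilde\xi$ equal $0$ with probability $n^{-20}$ and $\xi$ otherwise. For large $C_0$ both are admissible, and $\P(|\chi|>\ell)\le n^{-C_1-30}$. Let $t\ge1+2d$. The event $B=0$ has probability $1-o(1)$ and is contained in $\cS_t$. By (i), it contributes $(1+o(1))\mathsf P_n(t)+\cE$.

Given $B=A$ with $k\ge1$ non-zero entries, $X-A$ vanishes on the support of $A$ and has independent entries $\xi/\sqrt n$ elsewhere. Its law is at most $2n^{20k}$ times that of the i.i.d.\ matrix built from $\tilde\xi$. By (ii), the event $\cS_t\cap\{B\ne0\}$ contributes at most
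\[
2\Big(\big(1+n^{C_1+20}\,\P(|\chi|>\ell)\big)^{n^2}-1\Big)(\mathsf P_n(t)+\cE)=o(\mathsf P_n(t))+\cE .
\]
This proves \eqref{main1} with $\mathsf P_n$ in place of $\PG$. For Gaussian $\chi$, a Chernoff bound gives $\P(\cS_t^c)\le\P(\|B\|_{\HS}\ge1/2)\le2e^{-cn}$, so $\PG(\rho_n>t)=(1+o(1))\mathsf P_n(t)+\cE$. Finally $\mathsf P_n(1+2d)\to1$, so for $1\le t\le1+2d$ both probabilities in \eqref{main1} tend to one.
\end{proof}

\subsection{Regularity of invariant subspaces}
Until the end of Section~\ref{sec:count}, $X=Y+A$, where $A=0$ or $A$ is as in (ii). We may assume $k\le n\ell^{-71}$, since (ii) is trivial otherwise. Let $S_A$ be the set of indices of the non-zero rows and columns of $A$. The set
\[
\Omega_A=\{z:|z|\ge1/2,\ \|(z-A)^{-1}\|\le2\ell\}
\]
contains the $(2\ell)^{-1}$-neighbourhood of $\Omega_t$. We also use the \emph{smoothed model} $\tilde X=X+\Lambda^{-1/2}G$, where $G$ is an independent Ginibre matrix. When working in it, we absorb the Gaussian part into $\xi$ and $Y$ and drop the tilde. In both models $\|Y\|\le K$ with overwhelming probability, for a constant $K$: the mean of $\|Y\|$ is bounded under a fourth moment bound \cite{La}, and convex concentration \cite{Tal} gives failure probability $Ce^{-cn/\ell^2}$. By Hoeffding's inequality, a linear combination of the $\xi_{ij}$ with a unit coefficient vector is sub-Gaussian with constant $C\ell$.

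Fix $m\ge1$, with $m\le2$ unless $A=0$. Let $T\in\F^{m\times m}$ have its spectrum in $\Omega_A$, and assume $\|T\|\le K+1$ if $A=0$. Then
\begin{equation}\label{sylv}
\|\Xi\|_{\HS}\le C\ell^2(1+\|T\|)\,\|\Xi T-A\Xi\|_{\HS},\qquad\Xi\in\C^{n\times m}.
\end{equation}
For $m\le2$ this follows by triangularizing $T$, and for $A=0$ from $\|T^{-1}\|\le C$.

Put $D=\beta m$. We view row vectors in $\F^m$, and scalars in $\F$, as elements of real Euclidean spaces with inner product $\ip u{u'}=\beta\Re(uu'^*)$, extended bilinearly to the complexifications. Their norms refer to this product. The standard Gaussian vector of $\F^m$ then has density $\varphi(y)=(2\pi)^{-D/2}e^{-|y|^2/2}$. A \emph{frame} is a matrix $V\in\F^{n\times m}$ with $V^*V=1$. With $V_j$ its rows, set
\[
v_j=\sqrt n\,V_j,\quad\mu_j=1+|v_j|^2,\quad L_js=sV_j^*,\quad S=S_A\cup\{j:|v_j|>\ell^5\},\quad H=\sum_{j\in S}\mu_j .
\]
Then $\ip s{xV}=\sum_j\ip{L_js}{x_j}$, $\sum_j|L_js|^2=|s|^2$, $|L_js|\le|v_j||s|/\sqrt n$, and $\sum_j\mu_j=(D+1)n$.

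Let $\xi,\xi'$ be independent copies of the unsmoothed variable and define
\[
\hh(u)=\E\big[(1-\cos\ip u{\xi-\xi'})\one_{|\xi|,|\xi'|\le K_1}\big]\le C\min(|u|^2,1).
\]
The constant $K_1$ is chosen so that $\hh(u)\ge|u|^2/2$ for small $u$ and $\P(|\xi-\xi'|\ge1,\ |\xi|,|\xi'|\le K_1)\ge c$. Squaring the left side gives
\begin{equation}\label{charf}
\big|\E e^{\ip{u'+\ii u}\xi}\big|\le e^{-c\hh(u)}\,\E e^{\ip{u'}\xi},\qquad|u'|\le1/\ell .
\end{equation}
In the smoothed model the right side can be multiplied by $e^{-|u|^2/(2\Lambda)}$. For a small constant $\gamma>0$, we call a frame \emph{$R$-regular} if
\begin{equation}\label{reg}
H\le n\ell^{-60}\qquad\text{and}\qquad\sum_j\hh(L_js)\ge\gamma\min(|s|^2,n)\quad\text{for }|s|<R .
\end{equation}
This is a property of the span of $V$. The first condition already gives $\sum_j\hh(L_js)\ge|s|^2/4$ for $|s|\le n^{1/4}$, by summing over $j\notin S$. Suppose that $V$ is $R$-regular, $R\le\Lambda$, $\delta\le1$ and $\delta^{-D}e^{-\delta^2R^2/4}\le1$. For a row $x$ of independent copies of $\xi$, the Fourier transform then gives
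\begin{equation}\label{ball}
\sup_y\E e^{-|xV-y|^2/(2\delta^2)}\le C\delta^D\int e^{-c\sum_j\hh(L_js)-\delta^2|s|^2/2}\dd s\le C\delta^D .
\end{equation}
Here $C$ does not depend on $\gamma$, because the region $|s|>n^{1/4}$ contributes $o(1)$ below $R$ and $O(1)$ above $R$.

\begin{lemma}\label{lem:reg}
Let $\gamma$ be small enough and $e^{n/\ell^2}\le R\le\Lambda$. In both models, the following holds with overwhelming probability. If a frame $V$ and a matrix $T$ with spectrum in $\Omega_A$ satisfy $\|XV-VT\|\le1/R$, then $V$ is $R$-regular and $\|T\|\le K+1$.
\end{lemma}

\begin{proof}
We work on $\|Y\|\le K$, so that $\|T\|\le\|X\|+1\le2\ell$.

\emph{Step 1: the bound on $H$.} Let $q=\lfloor n\ell^{-70}\rfloor$ and fix $z$. Take one of the first $n-q$ rows of $\sqrt n(X-z)$. Its squared distance from the span of the other such rows has conditional mean $\mu\ge q/2$ and variance at most $C\mu$. So it is below $q/4$ with probability at most $C/q$. Keep the rows of $X-z$ for which this does not happen. They form a matrix with no singular value below $1/n$, since the sum of the inverse squared singular values equals the sum of the inverse squared distances. Hence the number of singular values of $X-z$ below $1/n$ has mean at most $2q$. Replacing a row changes this number by at most one. By McDiarmid's inequality and a net, with overwhelming probability $X-z$ has at most $3q$ singular values below $1/(2n)$ for all $|z|\le2\ell$.

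Let $T_0$ range over an $n^{-2m-2}$-net of $\{\|T_0\|\le2\ell\}$. Once $T_0$ is triangularized, the operator $\Xi\mapsto X\Xi-\Xi T_0$ on $\C^{n\times m}$ is block triangular with diagonal blocks of the form $X-z$. Raising their small singular values is a perturbation of rank at most $3mq$, after which the inverse has norm at most $n^{2m}$. For $S'\supset S_A$ with $|S'|\le q$, delete the rows in $S'$ from the output of the operator. Let $E$ be the span of the right singular vectors of the resulting operator with singular values below $n^{-2m}$. Then $\dim E\le4mq$, and $E$ is independent of the rows of $Y$ in $S'$. Given $E$ of such dimension, a net argument shows that $\Xi\mapsto(Y\Xi)_{S'}$ has norm at most $C\ell\sqrt{q\log n/n}$ on $E$, except with probability $n^{-2q}$. We take a union bound over $S'$ and $T_0$.

Now let $V,T$ be as in the statement and let $T_0$ be nearest to $T$. Then $V$ is within $Cn^{-2}$ of $E$, and $(YV)_{S'}=(VT-AV)_{S'}+O(1/R)$. Apply \eqref{sylv} to $V$ with its rows outside $S'$ replaced by zero. This gives
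\[
\sum_{j\in S'}|v_j|^2\le C\ell^8q\log n\le\ell^9q\qquad\text{for all such }S'.
\]
Consequently fewer than $q/2$ indices have $|v_j|>\ell^5$. So we may take $S'=S$ and obtain $H\le n\ell^{-60}$. It follows that $\|AV\|\le C\ell^{-29}$ and $\|T\|\le K+1$.

\emph{Step 2: arithmetic structure.} Suppose that $V$ is not $R$-regular. Then there is a dyadic $R_0\in[n^{1/4}/2,R]$ such that $V$ is $R_0$-regular and \eqref{reg} fails at some $s$ with $R_0\le|s|<2R_0$. By the choice of $K_1$, some $x\in\F$ with $1\le|x|\le2K_1$ satisfies
\[
\sum_j(1-\cos\ip{L_js}x)\le C\gamma\min(R_0^2,n).
\]
We have $\ip{L_js}x=\Re(V_j\zeta)$ for a column vector $\zeta$ of length $R_1\asymp R_0$. Changing the frame within its span, we may assume that $\zeta=R_1e_1$. The real part of the first column of $V$ is then within $C\delta$ of $(2\pi/R_1)\mathbb Z^n$, where $\delta=\sqrt\gamma\min(1,\sqrt n/R_0)\ge1/R$.

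A ball of radius $CR_0$ contains at most $(C\sqrt\gamma/\delta)^n$ integer points. The other $D-1$ real columns of $V$ have $\delta$-nets of size $(C/\delta)^n$ each. Discretizing $R_1$ and $T$ costs a factor $\delta^{-C}=e^{o(n)}$. Approximating the rows in $S_A$ to the finer precision $\delta/\ell$ costs $(C\ell)^{2Dk}=e^{o(n)}$. We thus find a deterministic family of at most $(C\sqrt\gamma\,\delta^{-D})^n$ pairs $(V_0,T_0)$, with $V_0$ an $R_0$-regular frame, one of which satisfies $\|XV_0-V_0T_0\|_{\HS}\le C\delta$. By \eqref{ball} and the independence of the rows, a given pair does so with probability at most $(C\delta^D)^n$. The constants do not depend on $\gamma$. Summing over the family and over $R_0$ gives $n(C\sqrt\gamma)^n\le e^{-n}$.
\end{proof}

\begin{lemma}\label{lem:smooth}
With overwhelming probability, the eigenvalues of $X$ and $\tilde X$ can be labelled so that $|\sigma_i-\tilde\sigma_i|\le n^{-2}$ whenever one of the two lies in $\Omega_{t-1/n}$.
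\end{lemma}

\begin{proof}
Let $\eta=\Lambda^{-1/100}$. Fix $z\in\Omega_A$ with $|z|\le3\ell$, and with $|\Im z|\ge\eta$ if $\beta=1$. If $s_{\min}(X-z)\le\eta^4$, some row $i$ of $X-z$ is within $\sqrt n\eta^4$ of the span of the others. A unit vector $w$ annihilated by the other rows, and chosen from them alone, then has $|(X-z)w|\le\sqrt n\eta^4$.

If $\beta=2$, let $V=w$ and $T=z$. If $\beta=1$, choose the phase of $w$ so that $\Re w\perp\Im w$ and $|\Re w|\ge|\Im w|$. On $\|Y\|\le K$, the imaginary part of the equation gives $|\Im w|\ge\eta/n$. Normalizing $\Re w$ and $\Im w$, we get a frame $V$ and a real matrix $T$ with eigenvalues $z,\bar z$. In both cases $V,T$ are independent of row $i$, and $\|XV-VT\|\le\eta^2$. By Lemma~\ref{lem:reg}, we may assume that $V$ is $\eta^{-2}$-regular. Applying \eqref{ball} with $\delta=\eta$ to row $i$ gives
\[
\P\big(s_{\min}(X-z)\le\eta^4\big)\le Cn\eta+\cE=\cE .
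\]

Let $u(z)=\log\|(X-z)^{-1}\|$. By Markov's inequality, the set $\{z\in\Omega_A:|z|\le3\ell,\ u(z)>\log\eta^{-4}\}$ has area $\cE$ with overwhelming probability. Since $u\le n\log n-\log|\det(X-z)|$, the $L^2$ norm of $u_+$ on $\{|z|\le3\ell\}$ is at most $n^2$. Also $u$ is subharmonic off the spectrum. Averaging over discs of radius $n^{-4}$ and using Cauchy--Schwarz, we obtain $\|(X-z)^{-1}\|\le\eta^{-5}$ for all $z\in\Omega_{t-2/n}$ at distance at least $n^{-4}$ from the spectrum. (For $|z|\ge2\ell$ this is trivial.)

With overwhelming probability $\Lambda^{-1/2}\|G\|<\eta^5$. Along the segment from $X$ to $\tilde X$, the eigenvalues in $\Omega_{t-2/n}$ then stay in a fixed union of $n$ discs of radius $n^{-4}$. The components of this union have diameter at most $2n^{-3}$, and the claim follows by continuity.
\end{proof}

\subsection{Characteristic polynomials given an invariant subspace}
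We now work in the smoothed model, and \emph{regular} means $\Lambda$-regular. Complete a frame $V$ to a unitary matrix $(V,U)$ over $\F$, and put $X'=U^*XU$. Fix $M\ge0$ and complex numbers $w_1,\dots,w_M$ with $|w_a|\le1-d$. Each index $a$ has one of two types, according to whether the superscript $(a)$ denotes the identity or complex conjugation. Let $\cP$ be the set of all pairs $a<b$ if $\beta=1$, and of those of opposite types if $\beta=2$. Let $x_i$ be the $i$th row of $\sqrt nX$, let $f_i$ be the density of $x_iV$, and put $y_i=v_iT$. The equation $XV=VT$ means that $x_iV=y_i$ for all $i$. Define
\[
\Pi=\prod_{a=1}^M\det(1-w_aX'^{(a)}),\qquad W=\prod_{i=1}^n\frac{f_i(y_i)}{\varphi(y_i)},\qquad\cD(V,T)=W\,\E[\Pi\mid XV=VT].
\]
Let $\cD(T)$ be the Haar average of $\cD(V,T)\one_{V\text{ regular}}$.

\begin{proposition}\label{prop:det}
Let $\gamma$ be small enough. Uniformly in the $w_a$, and in $T$ with $\|T\|\le K+1$ and spectrum in $\Omega_A\cap\{|z|\ge1\}$:

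{\rm(a)} $|\cD(T)|\le\exp(n\ell^{-50})$;

{\rm(b)} if $\|T\|\le1+\ell^{-8}$, then $|\cD(T)|\le n^{C(k+1)}$;

{\rm(c)} if moreover $A=0$, then $\cD(T)=(1+o(1))\prod_{\cP}(1-w_aw_b)^{-1}$.
\end{proposition}

\begin{proof}
In Steps 1--4, $V$ is a fixed regular frame.

\emph{Step 1: Grassmann representation.} Let $\phi^a(\kappa),\psi^a(\kappa)$, for $a\le M$ and $\kappa\le n-m$, be anticommuting generators. Normalize the Berezin integral by $\int e^{\phi\cdot\psi}=1$. Define the \emph{site forms} and the vectors $\omega_{ij}$ by
\[
\phi_i^a=w_a\sum_\kappa\bar U^{(a)}_{i\kappa}\phi^a(\kappa),\qquad\psi_j^a=\sum_\kappa U^{(a)}_{j\kappa}\psi^a(\kappa),\qquad\ip x{\omega_{ij}}=-\frac1{\sqrt n}\sum_ax^{(a)}\phi_i^a\psi_j^a\quad(x\in\F).
\]
Then $\Pi=\int e^{\phi\cdot\psi}\exp\sum_{ij}\ip{x_{ij}}{\omega_{ij}}$. Since $V^*U=0$ and $U^*U=1$,
\begin{equation}\label{orth}
\sum_j\ip{L_j\theta}{\omega_{ij}}=0\quad\text{for all }\theta,\qquad\frac12\sum_{ij}\ip{\omega_{ij}}{\omega_{ij}}=-\frac1n\sum_{\cP}w_aw_b(\phi^a\cdot\phi^b)(\psi^a\cdot\psi^b).
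\end{equation}
The rows are conditionally independent. Put $W_i=f_i(y_i)/\varphi(y_i)$ and
\[
F_i=W_i\,\E\Big[\exp\sum_j\big(\ip{x_{ij}}{\omega_{ij}}-\tfrac12\ip{\omega_{ij}}{\omega_{ij}}\big)\,\Big|\,x_iV=y_i\Big],\qquad F=\prod_iF_i .
\]
Let $(Q_{ab})_{\cP}$ be independent standard complex Gaussians divided by $\sqrt n$. The second identity in \eqref{orth} gives
\begin{equation}\label{HS}
\cD(V,T)=\E_Q\int\mathcal G_QF,\qquad\mathcal G_Q=\exp\Big(\phi\cdot\psi+\sum_{\cP}\big(w_aw_bQ_{ab}\,\phi^a\cdot\phi^b-\bar Q_{ab}\,\psi^a\cdot\psi^b\big)\Big).
\end{equation}
For every product $\mathfrak m$ of site forms,
\begin{equation}\label{global}
\Big|\int\mathcal G_Q\,\mathfrak m\Big|\le e^{n(1-d)|Q|^2}.
\end{equation}
Indeed, $\int e^{\phi\cdot\psi}F'(\phi)F''(\psi)$ is bounded by the product of the Euclidean norms of $F'$ and $F''$ in the exterior algebra, and multiplication by a site form is a contraction. By the normal form of an antisymmetric matrix, $\exp(\sum Q_{ab}\psi^a\cdot\psi^b)$ has norm at most $e^{n|Q|^2/2}$. It remains to use $|w_aw_b|\le(1-d)^2$.

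\emph{Step 2: the row factors.} By the \emph{size} of a linear combination of products of site forms we mean the sum of the moduli of its coefficients. We claim that $F_i=W_i+\sum_{1\le|J|\le M}F_{i,J}$, where $J\subset\{1,\dots,n\}$. Here each term of $F_{i,J}$ is a product of factors $\phi_i^a\psi_j^a$ in which exactly the $j\in J$ occur, and
\begin{equation}\label{row}
W_i\le\bar W_i,\qquad\operatorname{size}(F_{i,J})\le\bar W_i\prod_{j\in J}Cn^{-3/2}\mu_i\mu_j .
\end{equation}
The numbers $\bar W_i$ are specified below. The restriction $|J|\le M$ is automatic, as there are only $M$ forms $\phi^a_i$.

Let $\theta=y+\ii s$ with $|y|\le C\ell^5$, and let $|J|\le M$. Since $\max_j\|L_j\|\le\ell^{-30}$, we can apply \eqref{charf} to every $L_j\theta$, and omitting $j\in J$ does not affect \eqref{reg} beyond a factor $2$. Therefore
\begin{equation}\label{decay}
\prod_{j\notin J}\big|\E e^{\ip{L_j\theta}\xi}\big|\le e^{C(1+|y|^2)}\times\begin{cases}e^{-c\min(|s|^2,n)},&|s|<\Lambda,\\ e^{-|s|^2/(4\Lambda)},&|s|\ge\Lambda.\end{cases}
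\end{equation}

First let $i\in S$. Expand the exponential in $F_i$ in powers of the $\omega_{ij}$. Each coefficient has the form $f_P(y_i-\sqrt nA_iV)/\varphi(y_i)$. Here $f_P$ is the density of the signed measure $\E[P(x)\one_{xV\in\,\cdot}]$, $x$ is a row of copies of $\xi$, and $P$ is a polynomial of degree at most $M$ in at most $M$ coordinates, with coefficients at most $n^C$. By \eqref{decay} with $y=0$, $f_P$ and its gradient are bounded by $n^C$. By Hoeffding's inequality, the integral of $|f_P|$ over the unit ball around $y$ is at most $n^Ce^{-c|y|^2/\ell^2}$. Together these give $|f_P(y)|\le n^Ce^{-c|y|^2/\ell^2}$, with new constants. So \eqref{row} holds with
\[
\bar W_i=n^C\exp\big(\tfrac12|y_i|^2-c\ell^{-2}|y_i-\sqrt nA_iV|^2\big),\qquad i\in S .
\]

Now let $i\notin S$ and $g(u)=\E e^{\ip u\xi-\ip uu/2}$. Fourier inversion along $\theta=y_i+\ii s$, together with the first identity in \eqref{orth}, gives
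\begin{equation}\label{fourier}
F_i=\int\varphi(s)\prod_jg(L_j\theta+\omega_{ij})\dd s .
\end{equation}
We obtain $F_{i,J}$ by Taylor expansion in the $\omega_{ij}$. The modulus of $\varphi(s)\prod_je^{-\ip{L_j\theta}{L_j\theta}/2}$ equals $\varphi(y_i)$. Hence by \eqref{decay}, the region $|s|>\ell^6$ contributes at most $e^{-\ell}$ to each coefficient. For $|s|\le\ell^6$, all $u=L_j\theta$ satisfy $|u|\le\ell^{-20}$. For such $u$, admissibility gives
\begin{gather}
\log g(u)=K_3(u)+K_4(u)+O(|u|^5+n^{-10}),\label{cumul}\\
|\nabla^pg(u)|\le C(|u|^{3-p}+n^{-10})\quad(p=1,2),\qquad|\nabla^pg(u)|\le C\ell^{p-3}\quad(p\ge3),\notag
\end{gather}
where $K_p$ is a homogeneous polynomial of degree $p$ with bounded coefficients. Thus $g(u+\omega_{ij})-g(u)$ has size at most $Cn^{-3/2}(1+n|u|^2)\le Cn^{-3/2}\mu_i\mu_j(1+|s|^2)$. Put
\[
Z_3=n^{-1/2}\Big|\sum_{j\notin S}v_j^{\otimes3}\Big|\le\sqrt n\,\ell^{15},\qquad Z_4=1+n^{-1}\sum_{j\notin S}|v_j|^4\le2\ell^{20}.
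\]
Summing \eqref{cumul} separately over $j\notin S$ and $j\in S$, we get
\[
\Big|\sum_j\log g(L_j\theta)\Big|\le C(Z_3+Z_4)\frac{1+|\theta|^4}n+C\ell^{18}(H/n)^{3/2}=o(1).
\]
So \eqref{row} holds with $\log\bar W_i=C(Z_3+Z_4)(1+|v_i|^4)/n+C\ell^{18}(H/n)^{3/2}$ for $i\notin S$.

By \eqref{sylv}, $\sum_{i\in S}|y_i-\sqrt nA_iV|^2\ge c\ell^{-4}\sum_{i\in S}|v_i|^2$. Hence $\bar W=\prod_i\bar W_i$ satisfies
\begin{equation}\label{Wbar}
\bar W\le n^{C|S|}\exp\Big(\big(\tfrac12\|T\|^2-\ell^{-7}\big)\sum_{i\in S}|v_i|^2+\ell^{-9}H+C(Z_3+Z_4)Z_4\Big).
\end{equation}

\emph{Step 3: Wick expansion.} Write $Q_{ab}=\tau_{ab}e^{\ii\vartheta_{ab}}$ and fix the angles. Then $\mathcal G_Q$ is a polynomial in $\tau$, and we allow $\tau$ to be complex. Its integral factorizes over $\kappa$:
\[
\int\mathcal G_Q=\mathsf p(\tau)^{n-m},\qquad\mathsf p(\tau)=1+\sum_{\cP}w_aw_b\tau_{ab}^2+O(|\tau|^4).
\]
For $|\tau|\le c_0$, a small constant, $[\,\cdot\,]_\tau=\mathsf p^{m-n}\int\mathcal G_Q(\cdot)$ is a Gaussian Grassmann expectation. Let $P=UU^*=1-VV^*$. Two forms at sites $i,j$ have covariance at most $C|P_{ij}|$, and at most $C|\tau||P_{ij}|$ if both are $\phi$'s or both are $\psi$'s. For $\beta=2$ this uses that $\phi^a,\psi^b$ are correlated only for equal types, and $\phi^a,\phi^b$ or $\psi^a,\psi^b$ only for opposite types. This holds because $\mathcal G_Q$ is invariant when $(\phi^a,\psi^a)$ is multiplied by $(\zeta,\zeta^{-1})$ for one type and by $(\zeta^{-1},\zeta)$ for the other. Note that $\sum_j|P_{ij}|^2\le1$, and that $|P_{ij}|\le|v_i||v_j|/n$ for $i\ne j$.

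By \eqref{row}, $F=W+\sum_\Gamma F_\Gamma$. The sum is over non-empty sets $\Gamma$ of pairs $(i,j)$, and $F_\Gamma$ has size at most $\bar W\prod_\Gamma Cn^{-3/2}\mu_i\mu_j$. Let $h=|\Gamma|\le Mn$ and list the $2h$ coordinates of the pairs. Call a coordinate \emph{lonely} if its value lies outside $S$ and occurs only once in the list.

A non-zero term of $F_\Gamma$ has at most $2Mh$ factors, and at most $2M$ at each site. Its expectation is the Pfaffian of the covariance matrix of the factors. By Hadamard's inequality, this is bounded by the product of the square roots of the row norms, each of which is at most $C$. A lonely site carries only $\phi$'s or only $\psi$'s. In each of its rows, the entries belonging to other sites have total norm at most $C\varepsilon_h$, where $\varepsilon_h=\ell^{10}\sqrt{h+H}/n\le1$. The entries belonging to the same site are $O(|\tau|)$, and are present only if the site carries at least two forms. So each lonely site contributes a factor at most $C(|\tau|+\varepsilon_h^{1/2})$.

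We now sum over lists, with weights $\mu_i$. A coordinate in $S$ has total weight $H$. A lonely coordinate has total weight at most $Cn(|\tau|+\varepsilon_h^{1/2})$. If $b$ coordinates remain, they take at most $b/2$ values, so there are at most $(Cnb)^{b/2}$ choices for them, each of weight at most $(2\ell^{10})^b$. The sets $\Gamma$ of cardinality $h$ therefore contribute at most
\[
\frac{\bar W}{h!}\Big(Cn^{-3/2}\big(H+n|\tau|+n\varepsilon_h^{1/2}+\ell^{10}\sqrt{nh}\big)^2\Big)^h\le\frac{\bar W}{h!}\Big(C\sqrt n|\tau|^2+n^{-1/4}(h+H)\Big)^h .
\]
Using $(x+y)^h\le(2x)^h+(2y)^h$ and $h^h\le e^hh!$, we conclude that
\begin{equation}\label{wick}
\big|[F]_\tau-W\big|\le\bar W\Big(\exp\big(C\sqrt n|\tau|^2+Cn^{-1/4}(1+H)\big)-1\Big),\qquad|\tau|\le c_0 .
\end{equation}

\emph{Step 4: integration over $Q$.} By \eqref{row}, $F$ has size at most $\bar We^{C\sqrt n}$. So by \eqref{global}, the region $|Q|\ge c_0/4$ contributes at most $\bar Wn^Ce^{C\sqrt n-cnd}=o(\bar W)$ to \eqref{HS}. Let $\varsigma(\tau)$ be a smooth cutoff, equal to one for $|\tau|\le c_0/4$ and to zero for $|\tau|\ge c_0/2$. Put
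\[
\Psi=(n-m)\log\mathsf p-n\sum_{\cP}w_aw_b\tau_{ab}^2,\qquad f=\varsigma\,e^{\Psi}[F]_\tau,\qquad\mathsf e=\exp\Big(-n\sum_{\cP}(1-w_aw_b)\tau_{ab}^2\Big).
\]
Up to the error just estimated, \eqref{HS} is the average over the angles of
\begin{equation}\label{ibp}
\int_{\R_+^{\cP}}\mathsf e\,f\prod_{\cP}2n\tau_{ab}\dd\tau=\prod_{\cP}(1-w_aw_b)^{-1}\sum_{\cP'\subset\cP}\int_{\R_+^{\cP'}}\mathsf e\,\Big(\prod_{\cP'}\partial_{\tau_{ab}}\Big)f\dd\tau .
\end{equation}
Here we integrated by parts once in each variable, and the variables outside $\cP'$ are set to zero.

Change variables to $u=\sqrt{nd}\,\tau$. By \eqref{global}, $|\mathsf e\,e^\Psi|\le e^{-|u|^2}$. Each $u$-derivative of fixed positive order is $o(1)$ for $\varsigma$, and $O((1+|u|)^3/(nd^2))$ for $\Psi$. Recall that $nd^2\to\infty$. By \eqref{wick} and Cauchy's estimate on unit polydiscs, $[F]_\tau-W$ and its $u$-derivatives are $o(1)\,\bar We^{n^{-1/8}H+|u|^2/4}$. So every term with $\cP'\ne\emptyset$ is $o(1)\,\bar We^{n^{-1/8}H}$, and the term $\cP'=\emptyset$ is $[F]_0$. Since $|1-w_aw_b|\le2$, we obtain
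\begin{equation}\label{fixedV}
\cD(V,T)=\prod_{\cP}(1-w_aw_b)^{-1}\big(W+o(1)\,W^*\big),\qquad W\le W^*:=\bar We^{n^{-1/8}H}.
\end{equation}

\emph{Step 5: average over $V$.} By \eqref{Wbar} and $|S|\le H\le n\ell^{-60}$, we have $W^*\le\exp(n\ell^{-55})$ for regular frames. This proves (a).

The Haar matrix $\sqrt nV$ is a standard Gaussian matrix conditioned on its Gram matrix being $n$ times the identity. By the local central limit theorem for the Gram matrix, any set of at most $2n/3$ of the vectors $v_j$ has a density bounded by $C$ times that of independent Gaussians. Applying Hoeffding's inequality to each half of the indices, we get $\P(Z_4>C_2)\le Ce^{-cn\ell^{-40}}$ for a constant $C_2$. This event is negligible by the bound on $W^*$. On its complement, if $\|T\|\le1+\ell^{-8}$, then
\begin{equation}\label{dom}
W^*\le Ce^{CZ_3}\prod_{i\in S}n^Ce^{(1-\ell^{-7})|v_i|^2/2}.
\end{equation}
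Fix the value of $S$. We have $e^{CZ_3}\le e^{2CZ_3'}+e^{2CZ_3''}$, where $Z_3'$ and $Z_3''$ are formed from the two halves of the indices outside $S$. Each resulting term involves at most $2n/3$ vectors, so we may treat them as independent Gaussians. Then $Z_3'$ and $Z_3''$ have bounded exponential moments of each fixed order. Indeed, they are norms of sums of independent centred terms $n^{-1/2}v_j^{\otimes3}\one_{|v_j|\le\ell^5}=o(1)$ with bounded total variance. The factor of an index $i\in S_A$ in \eqref{dom} has mean at most $n^C$. The factor of any other $i\in S$, restricted to $|v_i|>\ell^5$, has mean at most $e^{-\ell}$. Summing over $S$ gives
\[
\E[W^*\one_{V\text{ regular}}]\le Cn^{Ck},
\]
and (b) follows. If $A=0$, the same computation shows that $S\ne\emptyset$ contributes $o(1)$, and that $W^*$ is bounded in $L^2$ on $\{S=\emptyset,\ Z_4\le C_2\}$. For (c) it remains to show that $V$ is regular with probability $1-o(1)$, and that $W\to1$ in probability.

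Clearly $S=\emptyset$ with probability $1-o(1)$. For fixed $s$ and Gaussian $v_j$, the variable $\hh(L_js)$ has mean at least $c\mu$ and second moment at most $C\mu^2$, where $\mu=\min(|s|^2/n,1)$. So $\sum_{j\le n/2}\hh(L_js)\ge cn\mu$ except with probability $Ce^{-cn}$. The sum is $C\sqrt n$-Lipschitz in $s$, and a $1/n$-net of $\{n^{1/4}\le|s|\le\Lambda\}$ has $e^{o(n)}$ points. This gives regularity for small $\gamma$.

On $\{S=\emptyset,\ Z_3\le\ell\}$, formulas \eqref{fourier} and \eqref{cumul} give
\[
\log W_i=\int\varphi(s)\sum_j(K_3+K_4)\big(L_j(y_i+\ii s)\big)\dd s+O(n^{-5/4}).
\]
Thus, up to $o(1)$, $\log W$ is a bounded linear combination of products of entries of
\[
n^{1-p/2}\sum_jv_j^{\otimes p}\qquad\text{and}\qquad\frac1n\sum_i\int\varphi(s)(y_i+\ii s)^{\otimes p}\dd s,\qquad p=3,4,
\]
where for $p=3$ the normalization $n^{1-p/2}$ is $n^{-1/2}$ and for $p=4$ it is $n^{-1}$. The first factors are bounded in probability. The second are empirical averages of Hermite polynomials of positive degree in $y_i=v_iT$. Since $\|T\|\le1+o(1)$ and $|\det T|\ge1$, the matrix $T$ is within $o(1)$ of a unitary matrix. So these averages tend to zero in probability by the law of large numbers. This proves (c).
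\end{proof}

\subsection{Proof of Proposition \ref{prop:bounded}}\label{sec:count}
We first work in the smoothed model, and allow thresholds $t\ge1+\frac32d$ for which $\Omega_t\subset\Omega_A$. The spectrum is almost surely simple, so there are at most $n^m$ invariant subspaces of dimension $m$. For such a subspace, with frame $V$, let $T=V^*XV$ have eigenvalues $\zeta_1,\dots,\zeta_m$. Put $\Pi_T=\prod_a\det(1-X'/\zeta_a)$ if $\beta=1$, and $\Pi_T=\prod_a|\det(1-X'/\zeta_a)|^2$ if $\beta=2$.

Consider the manifold of pairs consisting of a subspace and a matrix that preserves it. Its projection to the matrix has Jacobian
\[
|\det(\Xi\mapsto X'\Xi-\Xi T)|^\beta=|\det T|^{\beta(n-m)}|\Pi_T| .
\]
The Grassmannian has volume $\pi^{\beta m(n-m)/2}\prod_{j\le m}\Gamma(\beta j/2)/\Gamma(\beta(n-j+1)/2)$. Let $\Phi(T)\in[0,1]$ depend only on the spectrum of $T$, and vanish unless the spectrum lies in $\Omega_t$. The area formula and Lemma~\ref{lem:reg} give
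\begin{equation}\label{KR}
\E\sum_V\Phi(T)\operatorname{sgn}\Pi_T=c_{n,m}\,\E_T\Big[\Phi(T)\one_{\|T\|\le K+1}|\det T|^{\beta(n-m)}\cD(T)\Big]+\cE .
\end{equation}
The sum is over invariant subspaces. On the right, $T$ has independent Gaussian entries of variance $1/n$, $\cD$ is formed with $\Pi=\Pi_T$, and
\[
c_{n,m}=(\beta n/2)^{\beta m(n-m)/2}\prod_{j=1}^m\frac{\Gamma(\beta j/2)}{\Gamma(\beta(n-j+1)/2)} .
\]
Without the sign, \eqref{KR} holds with $|\Pi_T|$ in place of $\Pi$. The density of $T$, multiplied by $c_{n,m}|\det T|^{\beta(n-m)}$, is at most
\begin{equation}\label{Tweight}
n^C\exp\Big(-\beta n\sum_aI(s_a(T))\Big),
\end{equation}
where the $s_a$ are the singular values. As $I\ge0$, Proposition~\ref{prop:det}(a) shows that the region $\|T\|>1+\ell^{-8}$ contributes $\cE$.

\emph{Proof of {\rm(ii)}.} We count eigenvalues with $m=1$, and non-real pairs of a real matrix with $m=2$. The weight $\Pi_T$ is non-negative except for a real eigenvalue, where we use $|\Pi_T|\le1+\Pi_T^2$. Since $\|T\|\ge t$, Proposition~\ref{prop:det}(b) and \eqref{Tweight} bound the expected count by $n^{C(k+1)}e^{-\beta nI(t)}+\cE$, with $C$ absolute. Apply this at $t-n^{-2}$ and use Lemma~\ref{lem:smooth}. The claim follows because $e^{-\beta nI(t)}\le n^2\mathsf P_n(t)+\cE$.

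\emph{Proof of {\rm(i)}.} By monotonicity we may assume $t\le1+\ell^{-9}$. By \cite{Gi,Ed}, the unordered spectrum of the Gaussian matrix $T$ has density
\[
\frac{(\beta n/2)^{\beta m(m+1)/4}}{\prod_{j\le m}\Gamma(\beta j/2)}\prod_{a<b}|\zeta_a-\zeta_b|^\beta\prod_xe^{-nx^2/2}\prod_z\mathsf w(z).
\]
For $\beta=2$, $z$ runs over all eigenvalues and $\mathsf w(z)=e^{-n|z|^2}/\pi$. For $\beta=1$, $x$ runs over the real eigenvalues, $z$ over those in the upper half-plane, and $\mathsf w(z)=2e^{-n\Re(z^2)}\operatorname{erfc}(\sqrt{2n}\Im z)$. By Stirling's formula, the constant in front multiplied by $c_{n,m}$ is asymptotic to $(e^{\beta n/2}\sqrt{\beta n/(4\pi)})^m$.

Insert Proposition~\ref{prop:det}(c) into \eqref{KR}. Bounded powers of $|\zeta_a|$ are $1+o(1)$ in the relevant region. We find that the factorial moment measure of the points $x$ and $z$ in $\Omega_t$, weighted by $\operatorname{sgn}\Pi_T$, has density
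\begin{equation}\label{corr}
(1+o(1))\,\Delta\prod_x\varrho_\R(x)\prod_z\varrho_\C(z),\qquad\Delta=\prod_{\{\zeta,\zeta'\}}\Big|\frac{\zeta-\zeta'}{1-\zeta\bar\zeta'}\Big|^\beta\le1,
\end{equation}
up to a signed measure of total variation $\cE$. The last product is over pairs of eigenvalues of $T$, omitting conjugate pairs when $\beta=1$, and
\[
\varrho_\R(x)=\frac{\sqrt n}{2\sqrt\pi}e^{-nI(|x|)},\qquad\varrho_\C(z)=\frac{\sqrt n}{\pi\sqrt{2\pi}}\,\frac{e^{-2nI(|z|)}}{|z|^2-1}\,\varpi(\sqrt n\Im z).
\]
Here $\varpi=1$ for $\beta=2$. For $\beta=1$, $\varpi(y)=\sqrt{2\pi}\,ye^{2y^2}\operatorname{erfc}(\sqrt2y)\one_{y>0}$, which is at most one and tends to one as $y\to\infty$. Since $t\to1$ and $n(t-1)^2\to\infty$, Laplace's method gives
\[
\int_{\Omega_t}\varrho_\C\sim\lambda_n(t),\qquad\one_{\beta=1}\int_{\Omega_t\cap\R}\varrho_\R=(1+o(1))\,\nu_n(t).
\]

Let $N_c$ count the points $z$ in $\Omega_t$. For $\beta=1$, let $N_+$ and $N_-$ count the positive and negative eigenvalues in $\Omega_t$, and set $N_\pm=0$ for $\beta=2$. A real eigenvalue $x>t$ contributes to $\operatorname{sgn}\Pi_T$ the factor $(-1)^j$, where $j$ counts the real eigenvalues greater than $x$ that are not eigenvalues of $T$. Non-real points contribute no sign. Summing over a single $x>t$ therefore gives $\one_{N_+\text{ odd}}$, and similarly for $x<-t$. By \eqref{corr}, up to errors $\cE$,
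\begin{gather*}
\E N_c=(1+o(1))\lambda_n,\qquad\P(N_+\text{ odd})+\P(N_-\text{ odd})=(1+o(1))\nu_n,\\
\E N_c(N_c-1)+\E[N_c\one_{N_\pm\text{ odd}}]+\P(N_+,N_-\text{ both odd})\le C(\lambda_n+\nu_n)^2 .
\end{gather*}
For two real eigenvalues $x_1,x_2$ of the same sign, use $2|\Pi_T|\le\det(1-X'/x_1)^2+\det(1-X'/x_2)^2$ and Proposition~\ref{prop:det}(c). This bounds their unsigned intensity by $C\varrho_\R(x_1)\varrho_\R(x_2)|x_1-x_2|/(t-1)$, so $\E N_\pm(N_\pm-1)\le C\nu_n^2+\cE$. Altogether,
\begin{equation}\label{two}
\P(N_c+N_++N_-\ge2)\le C(\lambda_n+\nu_n)^2+\cE .
\end{equation}

It suffices to consider sequences $t=t_n$ along which $\lambda_n$ has a limit $\lambda\in[0,\infty]$. Note that always $\nu_n\to0$. If $\lambda=0$, the estimates above give all the assertions of (i) in the smoothed model. If $0<\lambda<\infty$, then $t-1\asymp\sqrt{\log n/n}$, and real eigenvalues are absent with probability $1-o(1)$. Take independent points with density proportional to $\varrho_\C\one_{\Omega_t}$. Their distances to the unit circle are of order $t-1$. Their arguments are spread over a scale of order at least $(n(t-1))^{-1/2}$, which is much larger. Since
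\[
1-\Big|\frac{\zeta-\zeta'}{1-\zeta\bar\zeta'}\Big|^2=\frac{(|\zeta|^2-1)(|\zeta'|^2-1)}{|1-\zeta\bar\zeta'|^2},
\]
we have $\Delta\to1$ in probability. So the $j$th factorial moment of $N_c$ tends to $\lambda^j$ for every $j$, and $\P(N_c=0)\to e^{-\lambda}$. The case $\lambda=\infty$ follows by monotonicity.

Replacing $t$ by $t\pm n^{-2}$ changes $\lambda_n$ and $\nu_n$ by factors $1+o(1)$. So Lemma~\ref{lem:smooth} transfers the first assertion to $Y$. For the second, the estimates above show the following outside an event of probability $o(\mathsf P_n)$. The smoothed spectrum in $\Omega_{t-n^{-2}}$ lies in $\Omega_{t+n^{-2}}$, and it is empty, a single real point, or a single pair with $|\Im z|>1/n$. By Lemma~\ref{lem:smooth}, the spectrum of $Y$ in $\Omega_t$ is of the same kind, since a single eigenvalue in a region symmetric under conjugation is real. \qed

\subsection{One large diagonal entry}
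We prove \eqref{main2} by a quantitative form of the outlier argument in \cite{Tao}. Let $\xi$ again be $\chi$ conditioned on $|\chi|\le\ell$. For each $i$, consider the event that $x_{ii}$ is the only entry of modulus greater than $\ell$ and that $\rr(x_{ii})>(t+1/\ell)\sqrt n$. These events are disjoint from each other and from $\cS_t$. Each has probability $(1-o(1))\P(\rr(\chi)>(t+1/\ell)\sqrt n)$.

On such an event, let $Y'$ be $X$ with row and column $i$ removed, and let $u,u'$ be the rest of that row and column. It suffices to show that, with probability $1-o(1)$,
\begin{equation}\label{schur}
\|(z-Y')^{-1}\|\le n^2,\qquad|u(z-Y')^{-1}u'|=o(1/\ell)\qquad\text{for all }|z|\ge1+1/(2\ell).
\end{equation}
Indeed, the Schur complement formula and Rouch\'e's theorem then give an eigenvalue within $1/(2\ell)$ of $x_{ii}/\sqrt n$. Centring $\xi$ changes the blocks by $O(n^{-9})$ in norm, so we may assume $\E\xi=0$ and $|\xi|\le2\ell$.

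We claim that $\E\|Y'^j\|_{\HS}^2\le n\ell^{13}$ for $j\le J=\lfloor\ell^2\rfloor$. As in \cite{Ge}, expand in pairs of directed paths of length $j\ge1$ with common endpoints, in which each directed edge is used at least twice. If there are $j+1-s$ vertices, the term is at most $2n^{-j}(2\ell)^{2s}$. Traverse one path and then the other. Call a step \emph{new} if it reaches a new vertex, a \emph{repeat} if it is the second use of the edge of a new step, and \emph{free} otherwise.

There are $2s$ free steps, with at most $(2j)^{4s}$ choices of positions and targets. They cut the two paths into at most $2s+2$ runs. In each run the repeats precede the new steps, which gives at most $(2j)^{2s+2}$ patterns. The tree of new edges has at most $2s+2$ leaves. So at most $4s+4$ repeats start at a branching vertex, and the other repeats are forced. Hence there are at most $(2j)^{10s+6}$ shapes, and
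\[
\E\|Y'^j\|_{\HS}^2\le2\sum_{s\ge0}n^{1-s}(2\ell)^{2s}(2j)^{10s+6}\le n\ell^{13}.
\]

With probability $1-o(1)$ we therefore have $\|Y'^j\|\le n$ for $j\le J$, and so $\|Y'^j\|\le n^{1+j/J}$ for all $j$. The Neumann series then bounds the resolvent by $Cn\ell$, and its terms with $j>J$ contribute at most $n^2e^{-c\ell}$ to the bilinear form. By independence,
\[
\E\sum_{j\le J}|uY'^ju'|\le C\ell^2(\ell^{13}/n)^{1/2}=o(1/\ell).
\]
This proves \eqref{schur} and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proofs of Theorems \ref{thm:weibull}, \ref{thm:nagaev} and \ref{thm:saturn}}

In this section $t$ is bounded. Note that $\cS_t^c\subset\{\|B\|\ge t-1/\ell\}$.

\subsection{Proof of Theorem \ref{thm:weibull}}
Choose $\epsilon\le10^{-3}$ with $1-150\epsilon>\alpha/2$. Since $\alpha\le2$,
\[
n^{\alpha/2}\|B\|^\alpha\le n^{\alpha/2}\|B\|_{\HS}^\alpha\le\sum_{ij}|x_{ij}|^\alpha\one_{|x_{ij}|>\ell}.
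\]
For every $a'<a$, Markov's inequality gives
\[
\P(\cS_t^c)\le e^{-a'(t-1/\ell)^\alpha n^{\alpha/2}}\big(1+\E[e^{a'|\chi|^\alpha}\one_{|\chi|>\ell}]\big)^{n^2}\le2e^{-a'(t-1/\ell)^\alpha n^{\alpha/2}}.
\]
This uses only the upper bound on the tail of $|\chi|$. Together with \eqref{main2}, it shows that $\P(\{\rho_n>t\}\setminus\cS_t)=\exp(-(a+o(1))t^\alpha n^{\alpha/2})$. Adding \eqref{main1} proves \eqref{weibull}.

For $t\ge1+2d$ we have $\PG(\rho_n>t)=e^{-\beta nI(t)+O(\log n)}+\cE$. Moreover $I(t)\sim(t-1)^2$ as $t\to1$, and $\beta nd_*^2=an^{\alpha/2}$. Comparing exponents gives the two limits, and the first does not use \eqref{main2}. \qed

\subsection{Proof of Theorem \ref{thm:nagaev}}
Take $\epsilon=10^{-3}$ and $p_0=(C_0+30)/\epsilon$. By \eqref{hazard}, $\P(|\chi|>s)\le Cs^{-p_0}$, so Theorem~\ref{thm:main} applies. Also $\Theta(s)+s\Theta'(s)\le Cs^\epsilon$. Hence
\begin{equation}\label{flat}
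\Theta\big((t\pm1/\ell)\sqrt n\big)=\Theta(t\sqrt n)+o(1),
\end{equation}
and the additive error in \eqref{main1} is $o(e^{-\Theta(t\sqrt n)})$. In view of \eqref{main2}, it remains to prove that
\[
\P(\cS_t^c)\le(1+o(1))\,n\,\P(\rr(\chi)>t\sqrt n).
\]

Suppose that $B$ has exactly one non-zero entry $b$. By \eqref{hazard}, the case $|b|\ge\ell/2$ has probability at most $Cn^2\ell^{-p_0}e^{-\Theta(t\sqrt n)}$, which is negligible. Let $|b|<\ell/2$. If $b$ is off the diagonal, then $B^2=0$ and $\|(z-B)^{-1}\|\le1+|b|$ on $\Omega_t$, so $\cS_t$ holds. If $b$ is on the diagonal, $\cS_t$ can fail only when $\rr(b)>t-1/\ell$. By \eqref{flat}, this gives the main term.

Suppose now that $k\ge2$ of the $|x_{ij}|$ exceed $\ell$, with values $s_1\ge\dots\ge s_k$. On $\cS_t^c$ their sum is at least $s_*=(t-1/\ell)\sqrt n$. By \eqref{hazard}, $\Theta(s)/s$ is eventually decreasing, so $\Theta'(x)\le\epsilon\Theta(y)/y$ for $x\ge y\ge\ell$. Therefore
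\[
\Theta(s_*)\le\Theta(s_1+\dots+s_k)\le\Theta(s_1)+\epsilon\sum_{j\ge2}\Theta(s_j).
\]
We have $\P(\Theta(|\chi|)\ge u,\ |\chi|>\ell)\le2e^{-u}$ for all $u$, and $\E[e^{\epsilon\Theta(|\chi|)}\one_{|\chi|>\ell}]\le Ce^{-\Theta(\ell)/2}\le n^{-10}$. Integrating first over the largest entry, we bound the total probability of this case by
\[
\sum_{k\ge2}2n^{2k}n^{-10(k-1)}e^{-\Theta(s_*)}=o\big(e^{-\Theta(t\sqrt n)}\big).
\]
This finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:saturn}}
Take $\epsilon=10^{-3}$. At the given thresholds, \eqref{means} shows that $\lambda_n(t)\to0$ and $\mathsf P_n(t)\ge n^{-1}$, while $\P(B\ne0)\le n^{-10}$. So we may condition on $B=0$ and apply Proposition~\ref{prop:bounded}(i). The two conditional probabilities are $\nu_n/(\lambda_n+\nu_n)+o(1)$ and $\lambda_n/(\lambda_n+\nu_n)+o(1)$. Since $nI(t)=n(t-1)^2+o(1)$, we get
\[
\frac{\lambda_n}{\nu_n}\sim\frac{n^{1/2}e^{-n(t-1)^2}}{4(\log n)^{1/2}}\quad\text{if }\rr(z)=|z|,\qquad\frac{\lambda_n}{\nu_n}\sim\frac{n^{1/4}e^{-n(t-1)^2}}{\sqrt{8\pi}\,(\log n)^{3/4}}\quad\text{if }\rr(z)=\Re z .
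\]
In both cases the right side equals $e^{-s}$. \qed

\begin{thebibliography}{CESX22}

\bibitem[Afa19]{Af} I.~Afanasiev, On the correlation functions of the characteristic polynomials of non-Hermitian random matrices with independent entries, J. Stat. Phys. \textbf{176} (2019).

\bibitem[Aug16]{Aug} F.~Augeri, Large deviations principle for the largest eigenvalue of Wigner matrices without Gaussian tails, Electron. J. Probab. \textbf{21} (2016).

\bibitem[BC14]{BC} C.~Bordenave and P.~Caputo, A large deviation principle for Wigner matrices without Gaussian tails, Ann. Probab. \textbf{42} (2014).

\bibitem[BCG22]{BCG} C.~Bordenave, D.~Chafa\"{\i} and D.~Garc\'{\i}a-Zelada, Convergence of the spectral radius of a random matrix through its characteristic polynomial, Probab. Theory Related Fields \textbf{182} (2022).

\bibitem[BLO26]{BLO} S.-S.~Byun, Y.-W.~Lee and S.~Oh, Upper tail large deviations for extremal eigenvalues of the real, complex and symplectic elliptic Ginibre matrices, arXiv:2603.16339.

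\bibitem[CESX22]{CESX} G.~Cipolloni, L.~Erd\H os, D.~Schr\"oder and Y.~Xu, Directional extremal statistics for Ginibre eigenvalues, J. Math. Phys. \textbf{63} (2022).

\bibitem[CEX23]{CEX} G.~Cipolloni, L.~Erd\H os and Y.~Xu, Universality of extremal eigenvalues of large random matrices, arXiv:2312.08325.

\bibitem[Ede97]{Ed} A.~Edelman, The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law, J. Multivariate Anal. \textbf{60} (1997).

\bibitem[EKS94]{EKS} A.~Edelman, E.~Kostlan and M.~Shub, How many eigenvalues of a random matrix are real?, J. Amer. Math. Soc. \textbf{7} (1994).

\bibitem[Fyo25]{Fy} Y.~V.~Fyodorov, Kac--Rice inspired approach to non-Hermitian random matrices, arXiv:2506.21058.

\bibitem[Gem86]{Ge} S.~Geman, The spectral radius of large random matrices, Ann. Probab. \textbf{14} (1986).

\bibitem[Gin65]{Gi} J.~Ginibre, Statistical ensembles of complex, quaternion, and real matrices, J. Math. Phys. \textbf{6} (1965).

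\bibitem[Han26]{Han} Y.~Han, Large deviations of the spectral radius of iid subgaussian random matrices, arXiv:2610.05498.

\bibitem[Lat05]{La} R.~Lata{\l}a, Some estimates of norms of random matrices, Proc. Amer. Math. Soc. \textbf{133} (2005).

\bibitem[MO23]{MO} A.~Maltsev and M.~Osman, Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries, arXiv:2310.11429.

\bibitem[Nag79]{Na} S.~V.~Nagaev, Large deviations of sums of independent random variables, Ann. Probab. \textbf{7} (1979).

\bibitem[Rid03]{Ri} B.~Rider, A limit theorem at the edge of a non-Hermitian random matrix ensemble, J. Phys. A \textbf{36} (2003).

\bibitem[RS14]{RS} B.~Rider and C.~D.~Sinclair, Extremal laws for the real Ginibre ensemble, Ann. Appl. Probab. \textbf{24} (2014).

\bibitem[RV08]{RV08} M.~Rudelson and R.~Vershynin, The Littlewood--Offord problem and invertibility of random matrices, Adv. Math. \textbf{218} (2008).

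\bibitem[RV15]{RV15} M.~Rudelson and R.~Vershynin, Delocalization of eigenvectors of random matrices with independent entries, Duke Math. J. \textbf{164} (2015).

\bibitem[Tal95]{Tal} M.~Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publ. Math. IH\'ES \textbf{81} (1995).

\bibitem[Tao13]{Tao} T.~Tao, Outliers in the spectrum of iid matrices with bounded rank perturbations, Probab. Theory Related Fields \textbf{155} (2013).

\bibitem[TZ14]{TZ} R.~Tribe and O.~Zaboronski, The Ginibre evolution in the large-$N$ limit, J. Math. Phys. \textbf{55} (2014).

\bibitem[XZ25]{XZ} Y.~Xu and Q.~Zeng, Large deviations for the extremal eigenvalues of Ginibre ensembles, arXiv:2512.12711.

\end{thebibliography}
\end{document}
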